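# Tight Hardness of Approximation for Delay-Constrained Throughput Maximization in Unit-Disk Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well the total throughput of a multi-hop wireless network can be approximated when each session has a target for its average end-to-end delay. For unit-disk networks, Pei, Parthasarathy, Srinivasan and Vullikanti gave a constant-factor hardness result and an algorithm that relaxes the targets quadratically. We show that, with Bernoulli arrivals and $h$-hop interference for any fixed $h\ge1$, the problem is NP-hard to approximate within $n^{1/2-\delta}$ or $\Delta_m^{1-\delta}$ for every $\delta>0$. Here $n$ is the number of nodes and $\Delta_m$ is the largest target. The bound holds on induced subgraphs of the square grid, for all scheduling policies, and even if each target may be exceeded by one slot. With that one slot, both exponents are optimal. More generally, we determine the optimal exponents for every additive relaxation $\Delta_m^\gamma$ or $n^\gamma$ with $0\le\gamma<1$. Relaxing the targets by a factor $1+\varepsilon$ allows an $\Omega(\varepsilon)$ fraction of the optimum, and no algorithm polynomial in $n$ and $1/\varepsilon$ guarantees $\varepsilon^{1-\delta}$ unless P = NP.**

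***Index Terms*—Hardness of Approximation, End-to-end Delay, Throughput, Unit-disk Graphs.**

## I. Introduction

Delay-sensitive traffic limits how heavily a multi-hop wireless network can be loaded. Pei et al. [1] formalize this as *Delay-constrained Throughput Maximization* (DCTM). Each session $c$ has a target $\Delta(c)$ for its average delay, and one must choose rates and routes of maximum total rate that meet all the targets. Write $\Delta_m=\max_c\Delta(c)$. For unit-disk networks, the algorithm of [1] loses a factor $O(\log\Delta_m/\log\log\Delta_m)$ in throughput, and its delay guarantee is somewhat above $\Delta(c)^2$.

The justification in [1] for relaxing the targets is hardness, but for unit-disk networks the hardness factor given there is only a constant. This leaves room for a constant-factor algorithm that meets the targets exactly. Such an algorithm is plausible, since interference is local, flows may be split, and geometric networks admit good approximations when delay is ignored [2], [3]. We rule it out unless P = NP, and we find how much throughput each amount of relaxation buys.

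Our contributions are the following. All concern unit-disk networks with $h$-hop interference, and the first two assume Bernoulli arrivals.

1. *Polynomial hardness of* DCTM. From any graph $H$ on $k$ vertices we build an induced subgraph of the grid, with $\tilde O(k^2)$ nodes and targets $\tilde O(k)$, whose optimal throughput is within a constant factor of the independence number of $H$. This gives hardness factors $n^{1/2-\delta}$ and $\Delta_m^{1-\delta}$, and corresponding factors under relaxed targets (Theorems 1 and 2).

   The obstacle is planarity. Routes that cross share a node, where they interfere and where traffic can switch between them. We construct $k$ pairwise crossing routes of near-linear length, each of which is a unique shortest path by a wide margin. Some crossings can be passed without waiting, by staggered timing. At the others the routes meet head-on, and we show that no scheduler can avoid the resulting waits.

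2. *Matching upper bounds*. A scaled multi-commodity flow gives an $\Omega(\varepsilon)$ fraction of the optimum with delays at most $(1+\varepsilon)\Delta(c)$. With an additive relaxation of $\sigma\ge1$ slots, the loss is $O(1+\min\{\Delta_m/\sigma,\sqrt{n/\sigma}\})$ (Theorem 4). Thus every exponent in Theorem 1 is optimal. We also show, with no complexity assumption, that tightening the targets from $2\Delta$ to $(1+\varepsilon)\Delta$ can shrink the optimum by a factor $\Omega(1/(\varepsilon\log^2(1/\varepsilon)))$.

3. *Constant bit-rate traffic*. For evenly spaced arrivals, the traffic used in the hardness argument of [1], the same networks give hardness factors $n^{1/3-\delta}$ and $\Delta_m^{1/2-\delta}$ (Theorem 5).

*Organization.* Section II reviews earlier work and Section III fixes the model. Section IV proves the lower bounds. Section V analyzes a light-traffic scheduler, which Section VI uses for the matching algorithm. Section VII treats constant bit-rate traffic, and Section VIII lists open problems.

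## II. Related Work

*Wireless networks:* Without delay constraints, geometric interference models admit constant-factor algorithms [2] and approximation schemes [3]. Jagabathula and Shah [4] obtain delay proportional to hop count at a constant fraction of capacity under primary interference. Jones and Modiano [5] study hard deadlines on fixed routes. We know of no inapproximability result for unit-disk DCTM beyond the constant of [1, Lemma 1].

*Disjoint paths:* Reductions through pairwise crossing paths go back to Guruswami et al. [6]. The closest to ours is that of Bentert, Fomin and Golovach [7], who prove $n^{1/2-\delta}$ hardness for maximum disjoint shortest paths. We follow their plan of one path per vertex and one gadget per pair. However, their compatible paths pass over one another without meeting, so their graphs are not planar, and their argument needs integral routing. For edge-disjoint shortest paths in planar graphs, Chitnis, Thomas and Wirth [8] obtain a factor $2-\delta$ under Gap-ETH. Busch et al. [9] encode graph coloring by timed collisions, for packets that have prescribed paths and may not wait. In DCTM the routes are free, flows are fractional, and packets may wait anywhere.

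*Product-form networks:* The idea of emulating a preemptive last-in-first-out network [10] in slotted time comes from [11] and [4]. Section V applies it to interfering links, with a leading constant close to 1. The states there are Viennot's heaps of pieces [12], and the counting resembles the witness trees of Moser and Tardos [13].

TABLE I: Factor lost in throughput by polynomial-time algorithms, for unit-disk networks with Bernoulli arrivals. In the last row, time is polynomial in $n$ and $1/\varepsilon$.

| Delay allowed | NP-hard (Theorem 1) | Achievable (Theorem 4) |
|---|---|---|
| $\Delta(c)$ | $\Delta_m^{1-\delta}$, $\ n^{1/2-\delta}$ | not addressed |
| $\Delta(c)+\Delta_m^\gamma$, $\ 0\le\gamma<1$ | $\Delta_m^{1-\gamma-\delta}$ | $O(\Delta_m^{1-\gamma})$ |
| $\Delta(c)+n^\gamma$, $\ 0\le\gamma<1$ | $n^{(1-\gamma)/2-\delta}$ | $O(n^{(1-\gamma)/2})$ |
| $(1+\varepsilon)\Delta(c)$ | $\varepsilon^{-(1-\delta)}$ | $O(1/\varepsilon)$ |

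## III. Network Model and Problem Definition

### A. Network Model

We use the unit-disk model of [1]. The $n$ nodes are points of the plane, with links in both directions between nodes at distance at most 1. In particular, every finite induced subgraph of the grid $\mathbb Z^2$ is a unit-disk network. Two links *interfere* if they have endpoints at most $h$ hops apart. The integer $h\ge1$ is fixed, and hidden constants may depend on it. In each slot, the links that succeed are pairwise non-interfering and carry one packet each.

A *flow* $f$ of a session is a simple path from its source to its destination, and $|f|$ is its number of hops. A session may use many flows. At the end of each slot, flow $f$ receives one packet with probability $\lambda(f)$, independently over slots and flows. We put $\lambda(c)=\sum_f\lambda(f)$, summed over the flows of session $c$. The network starts empty, and packets are never dropped.

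### B. Delay and Problem Definition

Let $Q_c(t)$ count the packets of session $c$ in the network at the start of slot $t$. As in [1], average delay is measured through Little's law:
$$D(c)=\limsup_{T\to\infty}\frac1{\lambda(c)T}\sum_{t<T}\mathbb E\,Q_c(t).$$
The average delay of a flow is defined likewise. Let $OPT(\Delta)$ be the supremum of $\sum_c\lambda(c)$ over all flow rates and scheduling policies such that $D(c)\le\Delta(c)$ whenever $\lambda(c)>0$. Our lower bounds allow any policy, even one that knows the future arrivals.

An algorithm outputs flows and rates. It is a *$(\beta_1,\beta_2)$-approximation* if the total rate is at least $\beta_1OPT(\Delta)$ and some policy serves it with delays at most $\beta_2\Delta(c)$. We write $\Delta+\sigma$ for the targets increased by $\sigma$ slots each. Throughout, $P=4(h+2)$, and $\alpha(H)$ is the independence number of $H$.

## IV. Approximation Hardness of DCTM

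**Theorem 1:** Fix $h\ge1$, $\gamma\in[0,1)$ and $\delta>0$. Unless P = NP, none of the following exists for DCTM with Bernoulli arrivals, even on induced subgraphs of $\mathbb Z^2$:

(i) a polynomial-time algorithm with total rate at least $OPT(\Delta)/\Delta_m^{1-\gamma-\delta}$ and delays at most $\Delta(c)+\Delta_m^\gamma$;

(ii) a polynomial-time algorithm with total rate at least $OPT(\Delta)/n^{(1-\gamma)/2-\delta}$ and delays at most $\Delta(c)+n^\gamma$;

(iii) an algorithm that, given $\varepsilon\in(0,1]$, finds an $(\Omega(\varepsilon^{1-\delta}),1+\varepsilon)$-approximation in time polynomial in $n$ and $1/\varepsilon$.

The case $\gamma=0$ includes algorithms that meet the targets exactly. Theorem 1 follows from a single reduction.

**Theorem 2:** Let $H$ be a graph on $k=2^r\ge2$ vertices and let $\sigma\ge1$ be an integer. In time polynomial in $k$ and $\sigma$, one can build a DCTM instance on an induced subgraph of $\mathbb Z^2$ with
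$$\Delta_m=O((\sigma+r)r^2k),\qquad n=O((\sigma+r)r^2k^2),$$
such that, under Bernoulli arrivals,
$$\frac{\alpha(H)}{2P}\le OPT(\Delta)\le OPT(\Delta+\sigma)\le8\alpha(H).$$

The proof has five steps. Identify the vertices of $H$ with $0,\dots,k-1$. Set $S=3P+\sigma$ and $W=100S$. Let $g$ be the least multiple of $32P$ with $g\ge\max\{W+1,1280r\}$, so $g=O(\sigma+r)$.

**(Step 1) Wiring diagram.** There are $k$ horizontal *tracks*, with track $y$ at height $2y+1$. For each vertex $v$, a *wire* starts at $(0,2v+1)$ and runs to the right through stages $j=1,\dots,r$.

Put $m=2^{j-1}$. Stage $j$ divides the tracks into *blocks* of $2m$ consecutive tracks and exchanges the two halves of each block. Index the wires of the lower half by $a=0,\dots,m-1$ and those of the upper half by $b=0,\dots,m-1$, counting outward from the middle of the block. Wires $a$ and $b$ swap at horizontal index $2kj+a+b$, on tracks $m-1-a+b$ and $m-a+b$ of the block. Between swaps, a wire stays on its track.

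The swaps of a block thus form an $m\times m$ array whose rows and columns are the wires of the two halves. Stage $j$ flips the $j$th least significant bit of every track number. Hence the half in which wire $v$ begins stage $j$ is given by the $j$th bit $v_j$ of $v$. Any two wires swap exactly once, in the stage of their highest differing bit.

A swap of wires $u,v$ at index $i$ on tracks $y,y+1$ is drawn as a *gadget* in the box $[5i,5i+4]\times[2y+1,2y+3]$. The four corners are its *ports*, and each wire joins diagonally opposite ports. In coordinates relative to the lower left corner, there are two kinds of gadget.

- If $uv\notin E(H)$, the gadget is a *star* with center $(2,1)$ and four *arms*. Two arms are $(2,1),(1,1),(1,0),(0,0)$ and $(2,1),(2,2),(0,2)$. The other two are their images under the half-turn about the center.
- If $uv\in E(H)$, the gadget consists of the top and bottom sides of the box and a *rung* from $(2,0)$ to $(2,2)$. The four half-sides are its arms. The two wires traverse the rung in opposite directions.

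The part of a wire between consecutive gadgets of one stage is an *inner path*. The part that leads into stage $j$, from the previous stage or from the start, is a *stage-$j$ connector*. The first and last ports of a wire in a stage are its *entry* and *exit*. A wire ends at its stage-$r$ exit. All the pieces are internally disjoint lattice paths.

**(Step 2) Lengths and grid embedding.** Let $M_j=10jg$ and $X=8rgk$. We give the pieces the following numbers of hops.

| Piece | Drawn length | Hops |
|---|---|---|
| arm of a star | 3 | $2g$ |
| arm of a rung gadget | 2 | $g$ |
| rung | 2 | $2g$ |
| inner path of stage $j$ | 1 | $M_j$ |
| connector | between $5k$ and $13k$ | $X$ or $X+P/2$ |

A wire uses $4g$ hops in each of its gadgets, and any two ports of a gadget are between $2g$ and $4g$ hops apart within it. Since $P$ divides $g$, we can choose the connector lengths so that
$$\text{the stage-}j\text{ entry of wire }v\text{ is at position }\equiv v_jP/2\pmod P,\tag{1}$$
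where a *position* on a wire is the number of hops from its start.

*Lemma 1:* The resulting graph is isomorphic to an induced subgraph of $\mathbb Z^2$.

*Proof:* Scale the drawing by $N=g/2$, a multiple of 16. Consider the image of a horizontal unit segment, say from $(0,0)$ to $(N,0)$. At each $x=3N/8+4i$ with $0\le i<N/16$ we may insert a tooth. That is, we replace the two hops from $(x,0)$ to $(x+2,0)$ by $t$ hops up, two across and $t$ down, where $1\le t\le N/4$. Vertical segments get teeth pointing to the right.

Each modified segment is an induced path. Its teeth stay at distance at least $N/8$ from all other segments and their teeth, so the whole graph is induced. Each unit segment can be given any even length in $[N,N+N^2/32]$, a range that contains $[g/2,10rg]$. A piece of drawn length $d$ can therefore be given any even length in $[dg/2,10rgd]$. Every entry of the table qualifies. ∎

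Session $v$ goes from the start of wire $v$ to its end. If the wire has $L_v$ hops, we set $\Delta(v)=L_v+3P$. The size bounds of Theorem 2 follow from
$$L_v\le r(X+P/2)+k(M_r+4g)=O(r^2gk).$$

**(Step 3) Forcing the routes.** A path can save hops by switching wires inside a rung gadget. The next lemma shows that this never pays. It matters that $M_j$ needs to grow only additively with $j$, since geometric growth would spoil the exponents.

*Lemma 2:* Every flow of session $v$ other than wire $v$ has at least $L_v+g$ hops.

*Proof:* Let $G_j$ consist of stages $1,\dots,j$ and their connectors. Let $\ell_j$ be the position of the stage-$j$ exit on wire $v$. We show by induction that every other simple path in $G_j$ from the start of wire $v$ to this exit has length at least $\ell_j+g$. This is vacuous for $j=1$, because $G_1$ is a forest.

Let $j\ge2$ and $m=2^{j-1}$. The $m$ wires in the stage-$(j-1)$ block of $v$ form one half of its stage-$j$ block. Call them rows, and call the wires of the other half columns.

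Consider a simple path as above. The first stage-$j$ connector that it uses belongs to some row $u$. Let $d<m$ be the distance in tracks between the stage-$j$ connectors of $u$ and $v$. Two stage-$(j-1)$ exits on adjacent tracks of a block belong to the same gadget or to gadgets joined by an inner path. They are therefore at most $M_{j-1}+8g$ hops apart in $G_{j-1}$. By induction and the triangle inequality, the part of the path before the connector has length at least
$$\ell_{j-1}-d(M_{j-1}+8g).\tag{2}$$

The path uses an odd number of stage-$j$ connectors. If it uses three or more, its length exceeds $\ell_j$ by at least
$$2X-P/2-m(M_{j-1}+8g)-m(M_j+4g)\ge16rgk-g-11rgk\ge g.$$

Otherwise, the rest of the path stays in the $m\times m$ array and goes from the entry of $u$ to the exit of $v$. It uses at least $m-1$ inner paths of rows and some number $q\ge d$ of inner paths of columns. Hence it makes at least $m+q$ passages through gadgets. A passage costs $4g$ unless it adjoins one of the $q$ column paths, and then it costs at least $2g$. This part of the path therefore has length at least
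$$(m-1+q)M_j+4g(m+q)-2g\cdot2q=\big[(m-1)M_j+4gm\big]+qM_j.$$
The bracket is the length of wire $v$ inside the array.

If $d\ge1$, then by (2) the total excess over $\ell_j$ is at least $d(M_j-M_{j-1}-8g)-P/2\ge g$. If $d=0$ and $q\ge1$, it is at least $M_j$. If $d=q=0$, the path follows wire $v$ from the stage-$(j-1)$ exit onward, and the induction hypothesis applies. ∎

**(Step 4) Independent sets give throughput.**

*Lemma 3:* $OPT(\Delta)\ge\alpha(H)/(2P)$.

*Proof:* Give rate $1/(2P)$ to each wire of a maximum independent set. In each slot divisible by $P$, every nonempty source releases one packet. That packet advances one hop per slot until it is delivered.

We claim that any two moving packets are at least $P/2=2h+4$ hops apart, so that their links do not interfere. Suppose that packets on wires $u$ and $v$ are joined by a shorter path. Nodes of degree at least 3 are at least $2g$ hops apart, so this path contains at most one of them. It therefore follows wire $u$ up to some node $z$ and then follows wire $v$.

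The positions of the two packets are congruent modulo $P$. If $u=v$, they differ by at least $P$, a contradiction. If $u\ne v$, then $z$ is the center of the star of $u$ and $v$. By (1), the positions of $z$ on the two wires differ by $P/2$ modulo $P$. The path then has length at least $P/2$, again a contradiction.

It remains to bound the wait at a source. Let $Y_i$ be the backlog just after the $i$th release slot. Then $Y_{i+1}=(Y_i+A_i-1)^+$, where $A_i$ is binomial with mean $1/2$ and independent of $Y_i$. Hence
$$\mathbb EY_{i+1}^2\le\mathbb EY_i^2-\mathbb EY_i+3/4,$$
so the long-run average of $\mathbb EY_i$ is at most $3/4$. At most $Y_i+A_i$ packets wait in any slot of period $i$. The average wait is thus at most $(5/4)\cdot2P\le3P$. ∎

**(Step 5) Throughput gives independent sets.**

*Lemma 4:* $OPT(\Delta+\sigma)\le8\alpha(H)$.

*Proof:* Fix rates and a policy with $D(v)\le L_v+S$ for every session of positive rate. Let $\lambda(v)$ be the rate of session $v$ and $x_v\le1$ the rate of its flow along wire $v$.

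A flow $f$ has long-run average backlog at least $\lambda(f)|f|$. By Lemma 2 and $g\ge2S$, the average backlog of the flow along wire $v$ is therefore at most
$$\lambda(v)(L_v+S)-(\lambda(v)-x_v)(L_v+2S)\le x_v(L_v+S).\tag{3}$$
It is also at least $x_vL_v$. Comparing this with the left side of (3) gives $x_v\ge\lambda(v)/2$. So it suffices to prove that $\Lambda=\sum_vx_v$ is at most $4\alpha(H)$. Suppose that $\Lambda>4\alpha(H)$.

*A sparse subgraph.* Let $F\subseteq E(H)$ be maximal subject to
$$d(u):=\sum_{v:\,uv\in F}x_v\le2\quad\text{for all }u.$$
Let $U=\{u:d(u)\le1\}$. By maximality, every edge of $H$ inside $U$ belongs to $F$. Repeatedly pick a vertex of $U$ and delete it together with its neighbors in $U$. Each round removes weight at most 2, and the picked vertices are independent. Thus $\sum_{u\in U}x_u\le2\alpha(H)<\Lambda/2$, and
$$\sum_{uv\in F}x_ux_v=\frac12\sum_ux_ud(u)>\frac\Lambda4.\tag{4}$$

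*Partners.* From now on consider only the packets of the wire flows that arrive in the first $T$ slots, with $T\to\infty$. Let $w(p)$ be the number of slots in which packet $p$ is in the network and does not move. Put $\hat w(p)=\min\{w(p),W+1\}$. A packet on wire $v$ is in the network for at least $L_v+\hat w(p)$ slots before time $T+L_v+W+2$. So (3) gives
$$\mathbb E\sum_p\hat w(p)\le(S+o(1))\Lambda T.\tag{5}$$

Let $p,p'$ be packets on wires $u,v$ with $uv\in F$. Let $\tau,\tau'$ be the times at which they would reach the midpoint of their common rung if they never waited. Call them *partners* if $|\tau-\tau'|\le W$. This relation depends only on the arrivals. With $\omega=2W+1$, independence of the arrivals and (4) give
$$\mathbb E[\text{number of partner pairs}]\ge(1/4-o(1))\,\omega\Lambda T.\tag{6}$$
Call $p$ *late* if $w(p)>W$. We bound the number of partner pairs from above in two parts.

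*Pairs with a late packet.* Given that $p$ arrives, its number $\deg(p)$ of partners is a sum of independent Bernoulli variables with total mean at most $2\omega$. Its second moment is at most $4\omega^2+2\omega\le5\omega^2$, so
$$\mathbb E\sum_p\deg(p)^2\le5\omega^2\Lambda T.\tag{7}$$
By (5), the expected number of late packets is at most $(1/100+o(1))\Lambda T$. By Cauchy–Schwarz, the expected number of pairs with a late packet is at most $(\sqrt5/10+o(1))\,\omega\Lambda T$.

*Pairs with no late packet.* Number the nodes of the rung $-g,\dots,g$ in the direction of $p$. Let $w_t(p)$ count the waits of $p$ before time $t$, and define for all integers $t$
$$\xi(t)=t-\tau-w_t(p),\qquad\xi'(t)=-\big(t-\tau'-w_t(p')\big).$$
Whenever one of these numbers lies in $[-g,g]$, it is the location of the corresponding packet on the rung. Also $|\xi+\xi'|\le2W$ at all times.

The gap $\xi'-\xi$ decreases from $+\infty$ to $-\infty$ in steps of at most 2. Consider the slot in which it ceases to be positive. At the start of that slot the gap is 1 or 2. Hence $|\xi|,|\xi'|\le W+1\le g$, and both packets are on the rung. They cannot both move, since their links would share a node. So the gap is 1, one packet waits, and the other is transmitted into the node of the waiting packet.

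Charge the pair to that wait. A node receives at most one packet per slot, so no wait is charged twice. By (5), the expected number of these pairs is at most $(S+o(1))\Lambda T\le(1/200+o(1))\,\omega\Lambda T$.

Since $\sqrt5/10+1/200<0.23$, the two bounds contradict (6). ∎

Lemmas 1–4 prove Theorem 2.

*Proof of Theorem 1:* By Zuckerman's theorem [14], for every $\eta>0$ it is NP-hard to estimate the independence number of a $k$-vertex graph within a factor $k^{1-\eta}$. Adding vertices adjacent to all others lets us assume $k=2^r$.

Suppose that, on the instance of Theorem 2, an algorithm returns total rate $R\ge\beta\,OPT(\Delta)$ with delays at most $\Delta+\sigma$. Then $\beta\alpha(H)/(2P)\le R\le8\alpha(H)$, so $R$ estimates $\alpha(H)$ within $O(1/\beta)$. Choose a constant $C\ge1$ with $\Delta_m\le Cr^3k\sigma$ and $n\le Cr^3k^2\sigma$.

For (i), take $\sigma=\lceil(Cr^3k)^{\gamma/(1-\gamma)}\rceil$. Then $\Delta_m^\gamma\le\sigma$ and $\Delta_m^{1-\gamma}=O(r^3k)$.

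For (ii), take $\sigma=\lceil(Cr^3k^2)^{\gamma/(1-\gamma)}\rceil$. Then $n^\gamma\le\sigma$ and $n^{(1-\gamma)/2}=O(r^{3/2}k)$.

For (iii), take $\sigma=1$ and $\varepsilon=1/\Delta_m=\Omega(1/(r^3k))$.

In each case the instance has size polynomial in $k$, and $1/\beta=O(k^{1-\eta})$ for some fixed $\eta>0$. ∎

## V. Delay Upper-bounds in Light Traffic

To match Theorem 1 we need delay $(1+\varepsilon)|f|$ at load $\Omega(\varepsilon)$. A bound of $O(|f|)$ would not suffice.

A *site* is a pair $x=(f,i)$ with $1\le i\le|f|$. It stands for the $i$th link of flow $f$, and we write $\lambda(x)=\lambda(f)$. Two sites *conflict* if their links are equal or interfere. They are *near* if some site conflicts with both. In particular, conflicting sites are near, and every site is near itself.

**Theorem 3:** Let $0<\varepsilon\le1$. Suppose that arrivals are Bernoulli and that $\sum_{x'\text{ near }x}\lambda(x')\le\varepsilon/24$ for every site $x$. Then a randomized online policy gives every flow $f$ average delay at most $(1+\varepsilon)|f|$.

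The proof simulates a system of tokens with an explicit stationary law.

(1) **Token system.** Let $\nu_f=-\ln(1-\lambda(f))\le2\lambda(f)$, and write $\nu_x=\nu_f$ for the sites of $f$. Put
$$\rho=\max_x\sum_{x'\text{ near }x}\nu_{x'},\qquad\text{so that }e\rho\le\varepsilon/4.$$
Tokens of flow $f$ are born according to a Poisson process of rate $\nu_f$. We couple it with the arrivals so that a packet arrives in slot $t$ exactly when some token is born in $(t,t+1)$. The packet is attached to the first such token. The scheduler can sample these births at the end of slot $t$.

A token born at time $s$ enters $(f,1)$ and is examined at times $s+1,s+2,\dots$. It is *free* if every other token at a near site entered its current site earlier. If it is free when examined, it enters the next site of $f$, or disappears after the last one. Otherwise it stays. The fractional part of $s$ is its *phase*. Almost surely, the phases are distinct and nonzero.

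The stay of a token at one site is a *visit*. It is a half-open time interval of positive integer length. If two visits to near sites overlap, the one that starts later ends earlier.

(2) **Slotted schedule.** A visit is *active* while it is in progress and not suspended. When a visit starts, it suspends all active visits to conflicting sites until it ends.

Two visits $V,V'$ to conflicting sites are never active together. Indeed, suppose that $V'$ starts during $V$. Either $V'$ suspends $V$, or $V$ is already suspended by some $V''$. In the second case the sites of $V''$ and $V'$ are near, so $V''$ outlasts $V'$.

Every visit is active at some integer time. Its suspensions are disjoint half-open subintervals of integer length, so the number of integers at which it is active equals its total active time. That time is positive, because the visit is active just after it starts.

We transmit each packet over a link in the first slot $t$ such that the corresponding visit of its token is active at time $t$. This schedule is online and feasible. Whenever a packet is in the network at the start of a slot, so is its token.

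(3) **Invariant measure.** The state at an integer time consists of the sites and phases of the tokens, together with an acyclic orientation of the graph that joins tokens at near sites. Edges point toward the later entrant, so the free tokens are the sinks. These states form a Markov chain.

Define a measure $\mu$ on states as follows. Place a Poisson number of tokens of mean $\nu_x$ at each site $x$, independently and with uniform phases. Then give weight 1 to every acyclic orientation.

To see that $\mu$ is invariant, add to each flow a dummy site $(f,0)$, near no site, which holds the tokens to be born in the coming unit interval. Their number is also Poisson of mean $\nu_f$. Fix the flows and phases of all tokens. There are finitely many choices of sites and orientation, and all have equal weight.

One step of the chain processes the tokens in order of phase. Processing a token fixes every state in which it is not a sink. Any other state is determined by the site of that token and the state of the remaining tokens, and processing advances the site cyclically modulo $|f|+1$. Each operation is thus a permutation of the finite set of choices, and preserves the weights. At the end of the step the dummy sites hold the departed tokens. Discarding them leaves $\mu$.

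(4) **Occupancy.** Let $N_x$ be the number of tokens at $x$, and let $N=\sum_xN_x$. Put $Z_J=\mu(N\le J)$, which is finite. We claim that
$$\int_{N\le J}N_x\,d\mu\le\frac{\nu_x}{1-e\rho}\,Z_J.\tag{8}$$

The left side counts states with a marked token at $x$. Let $A$ be the set of tokens reachable from the marked one, including itself. Every edge between $A$ and its complement points into $A$. So the orientation is determined by $A$ and by its restrictions to $A$ and to the complement.

Give each unmarked token of $A$ a parent, namely its predecessor on a longest directed path from the marked token. The resulting spanning tree determines the orientation on $A$, because every edge points toward the greater depth. There are $m^{m-2}$ labeled trees on $m=|A|$ vertices. For each of them, summing the product of the intensities over the sites of the unmarked vertices gives at most $\rho^{m-1}$. The complement of $A$ contributes at most $Z_J$. By the multivariate Mecke formula for Poisson processes, the left side of (8) is at most
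$$\nu_xZ_J\sum_{m\ge1}\frac{m^{m-2}}{(m-1)!}\rho^{m-1}\le\nu_xZ_J\sum_{m\ge1}(e\rho)^{m-1}.$$
This proves (8).

Let $K=\sum_x\nu_x/(1-e\rho)$. Summing (8) over $x$ and applying Markov's inequality gives $Z_J\le2Z_{2K}$ for all $J$. So $\mu$ is finite, and it normalizes to a stationary law with $\mathbb EN_x\le\nu_x/(1-e\rho)$.

In every unit interval that starts with a nonempty system, some token advances. A long enough period without births therefore empties the system from any state. The empty state is thus an accessible atom of a chain with a stationary law, and so it is positive recurrent. By the renewal-reward theorem, expected time averages from the empty state converge to the stationary means.

(5) **Average end-to-end delay.** On average, flow $f$ has at most $\nu_f|f|/(1-e\rho)$ tokens. Tokens without a packet are born at rate $\nu_f-\lambda(f)$ and live at least $|f|$ slots. Subtracting them and dividing by $\lambda(f)$ bounds the average delay by
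$$|f|\left(1+\frac{\nu_f}{\lambda(f)}\cdot\frac{e\rho}{1-e\rho}\right)\le(1+\varepsilon)|f|.$$
This proves Theorem 3. ∎

## VI. Multi-commodity Flows with Matching Guarantees

**Theorem 4:** For unit-disk networks with fixed $h\ge1$ and Bernoulli arrivals, one can compute in polynomial time:

(i) for any $\varepsilon\in(0,1]$, an $(\Omega(\varepsilon),1+\varepsilon)$-approximation;

(ii) for any $\sigma\ge1$, a solution with delays at most $\Delta(c)+\sigma$ and total rate at least $OPT(\Delta)\big/O\big(1+\min\{\Delta_m/\sigma,\sqrt{n/\sigma}\}\big)$.

*Proof:* We use the linear program of [1], with its congestion constraints written per cell. Partition the plane into square cells of side $1/2$. Let $n_B(f)$ be the number of links of $f$ whose sender lies in cell $B$, and let $\mathcal F(c)$ be the set of flows of session $c$.
$$\begin{aligned}\textbf{LP:}\quad\max\ &\sum_fy(f)\\ \text{s.t. }&\sum_{f\in\mathcal F(c)}y(f)\,(|f|-\Delta(c))\le0&&\forall c,\\ &\sum_fn_B(f)\,y(f)\le1&&\forall B,\\ &y\ge0.\end{aligned}$$
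Links whose senders share a cell interfere, and delay is at least hop count. So the optimal value $OPT^{LP}$ is at least $OPT(\Delta)$. An optimal $y$ is found in polynomial time by using link variables, decomposing into paths and discarding cycles. For each session with positive flow, let $\ell(c)\le\Delta(c)$ be its $y$-weighted average path length.

(i) The senders of near sites are within distance $2h+4$. Let $\kappa=O(h^2)$ bound the number of cells that meet a disk of this radius. The rates $\lambda=\varepsilon y/(24\kappa)$ satisfy the hypothesis of Theorem 3, so $D(c)\le(1+\varepsilon)\ell(c)$.

(ii) Taking $\varepsilon=\min\{1,\sigma/\Delta_m\}$ gives the first bound. For the second, call a session *short* if $\ell(c)\le\sqrt{n\sigma}$. If the short sessions carry at least half of $OPT^{LP}$, apply (i) to them alone with $\varepsilon=\min\{1,\sqrt{\sigma/n}\}$.

Otherwise, summing the cell constraints gives $\sum_fy(f)|f|\le n$, and hence $OPT^{LP}\le2\sqrt{n/\sigma}$. It then suffices to serve one session at a constant rate. Choose a session with positive flow, and send rate $\lambda=1/P^2$ along a shortest path. Release its packets at least $P$ slots apart, so that they travel without interference. The source is a discrete-time queue with constant service time $P$. Its mean wait is $\lambda P(P-1)/(2(1-\lambda P))=1/2\le\sigma$. ∎

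The networks of Section IV also show, unconditionally, that the factor $\varepsilon$ lost against the LP is nearly unavoidable.

**Corollary 1:** For every sufficiently small $\varepsilon>0$, there is an instance on an induced subgraph of $\mathbb Z^2$, with Bernoulli arrivals, in which
$$OPT((1+\varepsilon)\Delta)=O\big(\varepsilon\log^2(1/\varepsilon)\big)\cdot\min\{OPT^{LP},\,OPT(2\Delta)\}.$$

*Proof:* Apply Theorem 2 to the complete graph with $\sigma=r$, so that $\Delta_m\le C'r^3k$ for a constant $C'$. Take the largest $k=2^r$ with $C'r^2k\le1/\varepsilon$. Then $\varepsilon\Delta_m\le\sigma$, and so $OPT((1+\varepsilon)\Delta)\le8$. Each node lies on at most two wires, so rate $1/2$ on every wire is feasible for the LP. Thus $OPT^{LP}\ge k/2=\Omega(1/(\varepsilon\log^2(1/\varepsilon)))$. The proof of Theorem 4(i) gives $OPT(2\Delta)=\Omega(OPT^{LP})$. ∎

## VII. Constant Bit-rate Traffic

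Suppose now that arrivals are deterministic and evenly spaced. That is, $\lambda(f)\le1$, and the number of packets of $f$ in any $t$ consecutive slots differs from $\lambda(f)t$ by less than 1.

**Theorem 5:** For constant bit-rate traffic, Theorem 2 holds whenever $\sigma\ge k$. Consequently, DCTM on induced subgraphs of $\mathbb Z^2$ is NP-hard to approximate within $n^{1/3-\delta}$ or $\Delta_m^{1/2-\delta}$ for this traffic, and Theorem 1(iii) holds for it as well.

*Proof:* In Lemma 3, at most one packet now arrives per period, so no packet waits more than $P$ slots.

In Lemma 4, randomness was used only for (6) and (7). Apart from $o(T)$ packets near the ends of the time horizon, which may have fewer partners, a packet on wire $u$ now satisfies $|\deg(p)-\omega d(u)|\le k$. Also $k<\omega/200$, since $\sigma\ge k$. Hence (7) holds, and (6) holds with $1/4-1/400$ in place of $1/4$. This still exceeds $0.23$.

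Finally, take $\sigma=k$. Then $\Delta_m=O(r^2k^2)$ and $n=O(r^2k^3)$, and $\varepsilon=\sigma/\Delta_m=\Omega(1/(r^2k))$. The hardness claims follow as in the proof of Theorem 1. ∎

## VIII. Conclusion and Open Problems

The constant-factor hardness of [1] for unit-disk networks can be raised to $n^{1/2-\delta}$ and $\Delta_m^{1-\delta}$ under Bernoulli arrivals. These exponents cannot be raised further once one extra slot is allowed. In particular, unless P = NP, the polylogarithmic throughput guarantee of [1] cannot be combined with delays $\Delta(c)+\Delta_m^\gamma$ for any fixed $\gamma<1$.

Three questions remain open.

- Our algorithm needs one extra slot, so exact targets may be harder still.
- Theorem 1(iii) does not exclude a better trade-off for each fixed $\varepsilon$ with running time superpolynomial in $1/\varepsilon$. By Corollary 1, a substantially better guarantee could not be proved against the LP.
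- We do not know whether the exponents in Theorem 5 are optimal.
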